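# Robust Equilibria of Offline Zero-Sum Markov Games Need $S^2$ Samples, Whatever the Policy Class

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust two-player zero-sum Markov game (RTZMG), each player evaluates play under her own worst-case transition kernel in a total-variation ball. We study how much offline data is needed to learn an equilibrium when the data cover one equilibrium and its unilateral deviations. With robustness alone, or partial coverage alone, the sample complexity is linear in the number of states $S$. We show that the two together make it quadratic. The lower bound holds even for coarse correlated equilibria in arbitrary history-dependent, correlated policies. For Markov Nash equilibria we prove upper and lower bounds that match in all parameters, up to a logarithm, when the larger radius lies between the inverse horizon and $1/8$. We also show that the learning problem is NP-hard with four actions per player, horizon six and constant accuracy, although such games can be solved in polynomial time when the model is known.

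## 1 Introduction

Offline multi-agent reinforcement learning faces two difficulties. The logged data cover only part of the game, and the environment at deployment may differ from the one that produced the data. RTZMGs are the basic model that has both. Each difficulty is well understood when it occurs alone. Standard zero-sum games can be learned under partial coverage from a number of samples linear in $S$ [18], and so can robust games when a generative model is available [15].

For the combined problem, Blanchet et al. [2] learn a robust Nash equilibrium (NE) with a sample size quadratic in $S$. Li et al. [10] introduced robust unilateral clipped concentrability, gave a lower bound linear in $S$, and stated linear upper bounds. Their two-player bound concerns a criterion that constrains each player's policy separately, while their multi-player bound concerns the usual Nash gap. The question behind this line of work is:

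> *Under partial coverage, can a robust equilibrium be learned as cheaply as a standard one?*

### 1.1 Contribution

The answer is no, both statistically and computationally. Let $A,B$ be the numbers of actions, $H$ the horizon, $\sigma^+,\sigma^-$ the radii, and $C$ the coverage coefficient of [10]. Put $L=\min\{H,1/\min\{\sigma^+,\sigma^-\}\}$.

**(i) A quadratic lower bound for every policy class.** For fixed $H$ and fixed positive radii, $\Omega(CS^2(A+B)/\varepsilon^2)$ samples are necessary. Memory, shared randomness and weaker equilibrium notions do not remove the second factor of $S$. In particular, the linear Nash-gap bound of [10, Theorem 4.5] cannot hold as stated.

**(ii) The minimax rate for Markov NE.** We show that $\widetilde O(CS^2(A+B)H^3L/\varepsilon^2)$ transitions suffice, with no burn-in cost. A second lower bound matches this rate when the larger radius lies in $[1/H,1/8]$.

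**(iii) Computational hardness.** Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner exists, even when every parameter except $S$ is constant.

| Result | Output | Transitions |
|---|---|---|
| Upper bound [2], as tabulated in [10] | Markov NE | $C_{\rm r}S^2ABH^5/\varepsilon^2$ |
| Lower bound [10] | Markov NE | $CS(A+B)H^3L/\varepsilon^2$ |
| **Upper bound, Theorem 4.2** | Markov NE | $CS^2(A+B)H^3L/\varepsilon^2$ |
| **Lower bound, Theorem 4.3** ($H,\sigma^\pm$ fixed) | any coarse correlated equilibrium | $CS^2(A+B)/\varepsilon^2$ |
| **Lower bound, Theorem 4.4** ($\max\sigma^\pm\ge1/H$) | Markov NE | $CS^2(A+B)H^3L/\varepsilon^2$ |

*Table 1. Logarithms are omitted, and $C_{\rm r}$ is an unclipped coverage coefficient.*

The idea behind (i) is as follows. The learner cannot certify equilibria that the data do not cover, so it must deter both players from leaving the covered one. A policy with memory could try to punish each deviation separately. But nature uses one kernel for all histories. If a rare transition benefits a player on the equilibrium path, her worst-case kernel deletes it, together with any punishment placed behind it. We build $\Theta(S)$ rare transitions, each of which can deter only one of the two players. The learner must divide them between the players, which is a classification problem with $\Theta(S)$ unknown labels.

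### 1.2 Related Work

**Offline Markov games.** Cui and Du [5] identified unilateral coverage as the relevant condition, and Yan et al. [18] found the minimax rate of discounted zero-sum games under its clipped form. General-sum methods minimize an upper confidence bound on the equilibrium gap [2, 6, 19]. Our algorithm follows this principle, and only its analysis is sharper.

**Robust Markov games and MDPs.** With a generative model, total-variation robustness does not increase the sample complexity of a single agent [14]. The bounds for robust games in [15, 16, 17] are linear in $S$. McMahan et al. [11] showed that robust zero-sum games can encode general-sum games, and deduced PPAD-hardness of planning. We use an embedding of the same kind for total-variation balls, in games whose planning problem is easy.

**Techniques.** The upper bound uses the total-variance argument of [1], the span bound of [14, 15] and the clipped summation of [10, 18]. The paired perturbations in the lower bounds go back to Paninski [12]. A similar family gives the $S^2$ lower bound for reward-free exploration [9], where one dataset must serve all reward functions; here there is a single known reward. The recurrent low-value state in Theorem 4.4 follows [10, 14, 15]. The deviations in Theorem 4.3 hedge against ambiguity, as in Raiffa [13]. Hardness of finding equilibria with prescribed properties is classical [3].

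## 2 Problem Formulation

An RTZMG has a state space $\mathcal S$, action sets $\{0,\dots,A-1\}$ and $\{0,\dots,B-1\}$, deterministic rewards $r_h(s,a,b)\in[0,1]$ for $h\le H$, a nominal kernel $P^0$ and a known initial law $\varrho$. The players are indexed by $i\in\{+,-\}$ and maximize $u^+=r$ and $u^-=1-r$. We call $P_{h,s,a,b}\in\Delta(\mathcal S)$ a *row* of the kernel $P$.

**Uncertainty sets.** The set $\mathcal U^i$ consists of all kernels whose rows are each within total-variation distance $\sigma^i\in[0,1]$ of the corresponding row of $P^0$. Let $L^i=\min\{H,1/\sigma^i\}$, so that $L=\max_iL^i$.

**Offline dataset.** The learner sees $K$ independent trajectories with their rewards, that is, $KH$ transitions. They are generated under $P^0$ by a Markov behavior policy with its own initial law. We write $d_h^{\mathsf n}(s,a,b)$ for the occupancy of this policy. It is a *product* policy if the two players randomize independently.

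**Policies.** A *joint policy* $\pi$ is any distribution over pairs of deterministic policies, each mapping histories $(s_1,a_1,b_1,\dots,s_h)$ to actions. The pair is drawn once, before play. A *Markov pair* $\mu\times\nu$ is the special case in which the players independently sample from $\mu_h(\cdot|s_h)$ and $\nu_h(\cdot|s_h)$.

**Robust value functions.** As in [2, 10], nature selects a kernel from the uncertainty set:
$$V^i(\pi)=\mathbb E_{s\sim\varrho}\ \inf_{P\in\mathcal U^i}\mathbb E^{\pi,P}\Big[\sum_{h=1}^Hu_h^i(s_h,a_h,b_h)\,\Big|\,s_1=s\Big].$$
Let $\mathcal T^i(p,f)=\inf\{qf:\|q-p\|_{\rm TV}\le\sigma^i\}$. The value functions of a Markov pair satisfy the robust Bellman equation [8]
$$V_h(s)=\mathbb E_{(a,b)\sim\pi_h(s)}\big[u_h^i(s,a,b)+\mathcal T^i(P^0_{h,s,a,b},V_{h+1})\big],\qquad V_{H+1}=0.$$
Best-response values satisfy the same equation with a maximum over the player's own action.

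**Robust equilibria.** Define
$$\operatorname{Gap}(\pi)=\max_i\Big\{\sup_{\pi_i'}V^i(\pi_i'\times\pi_{-i})-V^i(\pi)\Big\},\tag{1}$$
where $\pi_i'$ ranges over Markov policies and $\pi_{-i}$ is the opponent's marginal. For Markov pairs, (1) is the robust Nash gap of [2, 15] and of the multi-player part of [10]. For general $\pi$, it is the gap of a robust coarse correlated equilibrium. Allowing more deviations only increases it, so lower bounds for (1) also apply to correlated and Nash equilibria.

The two-player criterion of [10] compares each best-response value with a fixed game value. It does not involve $V^i(\pi)$, and we make no claim about it.

**Goal.** The learner must output $\widehat\pi$ with $\operatorname{Gap}(\widehat\pi)\le\varepsilon$.

## 3 Algorithm Design

### 3.1 Building a Confidence Set of Nominal Models

For $x=(h,s,a,b)$, let $N_x$ be the number of visits and $\widehat P_x$ the empirical row. Put $\iota=\log(2KHSAB/\delta)$ and $\lambda=2S\iota$. Let $\mathcal M$ be the set of games $(\widetilde P,\widetilde r)$ that satisfy
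$$\widetilde r_x=r_x,\qquad \Big\|\sqrt{\widetilde P_x}-\sqrt{\widehat P_x}\Big\|_2^2\le\lambda/N_x\qquad\text{whenever }N_x>0.$$
Rows and rewards with $N_x=0$ are unconstrained.

### 3.2 Minimizing the Worst-Case Gap

**Algorithm 1.** Return a Markov pair $\widehat\pi$ that minimizes $\max_{M\in\mathcal M}\operatorname{Gap}_M(\pi)$, where $\operatorname{Gap}_M$ is (1) with nominal model $M$.

A minimizer exists by continuity and compactness. The optimization is not efficient, and Theorem 4.5 shows that this cannot be avoided in general.

## 4 Performance Guarantees

**Definition 4.1 (Robust unilateral clipped concentrability, after [10]).** An instance is *$C$-covered* if some Markov pair $\pi^\star$ has zero gap and
$$\min\Big\{d_h^{\pi_i'\times\pi^\star_{-i},P}(s,a,b),\frac1{S(A+B)}\Big\}\le C\,d_h^{\mathsf n}(s,a,b)$$
for all $i$, all Markov $\pi_i'$, all $P\in\mathcal U^i$ and all $(h,s,a,b)$. Here $d^{\pi,P}$ is the occupancy started from $\varrho$.

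Our hard instances satisfy more. An instance is *strongly $C$-covered* if a deterministic pair $\mu^\star\times\nu^\star$ is an equilibrium from every step and state, and
$$d_h^{\mathsf n}(s,a,b)\ge\frac1{CS(A+B)}\qquad\text{whenever }a=\mu_h^\star(s)\text{ or }b=\nu_h^\star(s).$$
This implies Definition 4.1 and both coverage conditions of [10].

**Theorem 4.2 (Upper bound).** For every $C$-covered instance and every $K$, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\operatorname{Gap}(\widehat\pi)\le448\sqrt{\frac{CS^2(A+B)H^2L\,\iota}{K}}.$$

Below, $c_0$ is a large and $c_1$ a small absolute constant. We say that *$K$ trajectories are insufficient* if there is a finite family of strongly $C$-covered instances such that every learner has $\operatorname{Gap}(\widehat\pi)>\varepsilon$ with probability at least $1/8$ on some member. The members share their rewards, their initial law and one product behavior policy, all known to the learner.

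**Theorem 4.3 (Lower bound for all policies).** Let $0<\sigma^\pm\le1/8$, $H\ge6$, $A,B\ge4$, $S,C\ge c_0$ and $\varepsilon\le c_1\sigma^+\sigma^-$. For learners that may output any joint policy, $K$ trajectories are insufficient if
$$K\le c_1(\sigma^+\sigma^-)^2\,\frac{CS^2(A+B)}{\varepsilon^2}.$$

**Theorem 4.4 (Sharp lower bound for Markov pairs).** Let $\sigma^\pm\in[0,1/8]$, not both zero. Put $\kappa=\min\{1,H\max_i\sigma^i\}$ and $\chi=L/\min_iL^i$. Let $H\ge16$, $A,B\ge3$, $S\ge c_0$, $C\ge c_0\chi^2$ and $\varepsilon\le c_1\kappa H/\chi$. For learners that output Markov pairs, $K$ trajectories are insufficient if
$$K\le c_1\kappa^2\,\frac{CS^2(A+B)H^2L}{\varepsilon^2}.$$

For the last theorem, a joint policy is represented by a circuit that maps a random seed and a history to both players' actions.

**Theorem 4.5 (Computational hardness).** Fix rational $\sigma^\pm\in(0,1/8]$, $H=6$, $A=B=4$ and $\varepsilon=c_1\sigma^+\sigma^-$. Unless $\mathsf{NP}=\mathsf{RP}$, no learner using time and data polynomial in $S$ achieves $\operatorname{Gap}(\widehat\pi)\le\varepsilon$ with probability $7/8$ on all strongly $64$-covered instances. The behavior policy may be correlated here.

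We draw four consequences.

(i) For fixed $H$ and radii, the sample complexity is $\widetilde\Theta(CS^2(A+B)/\varepsilon^2)$. This holds for Nash, correlated and coarse correlated equilibria, in every policy class containing the Markov pairs. A covered row may receive only about $K/(CS(A+B))$ samples. The bound therefore asks for $S/\varepsilon^2$ samples per row, which is the cost of learning that row in total variation.

(ii) Theorems 4.2 and 4.4 match in every parameter when $\kappa=1$. For equal radii $\sigma\in[1/H,1/8]$, the minimax number of trajectories is $\widetilde\Theta(CS^2(A+B)H^2/(\sigma\varepsilon^2))$ for all $\varepsilon\le c_1H$.

(iii) In Theorem 4.3, fix all parameters except $S$ and take $\varepsilon=1/S$. Then some $K\asymp S^4$ is insufficient. All behavior occupancies in the construction are $\Omega(S^{-2})$, so this $K$ exceeds the burn-in cost of [10, Theorem 4.5]. With two players, that theorem would give a gap of $\widetilde O(S^{-3/2})<\varepsilon$, a contradiction.

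(iv) When the model is known, the games in Theorem 4.5 are solved by backward induction over $4\times4$ stage games. The hardness thus comes from partial coverage. It applies to every value-iteration scheme with efficiently computable bonuses.

## 5 Conclusion

Under partial coverage, robustness multiplies the sample complexity of equilibrium learning in zero-sum Markov games by $S$, and no choice of policy class avoids this. Three questions remain open. Theorem 4.3 does not determine the dependence on $H$ and $\sigma^\pm$ for general policies. Theorem 4.4 leaves a factor $\kappa^2$ when both radii are far below $1/H$. Finally, Theorems 4.3 and 4.5 use the standard model in which nature selects one kernel. Letting nature react to the history changes nothing for Markov pairs, but for general policies it is a different problem.

## A Preliminaries

The symbols $\gtrsim$ and $O(\cdot)$ hide absolute constants that do not depend on $c_0$ or $c_1$. The *span* of $f$ is $\max f-\min f$, and $[f]_\alpha=\min\{f,\alpha\}$. We use four standard facts.

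**(F1)** The infimum in $\mathcal T^i(p,f)$ is attained by removing mass $\sigma^i$ from $p$, starting at the largest values of $f$, and placing it on a minimizer of $f$.

**(F2)** $\mathcal T^i(p,f)=\max_{\alpha\in[\min f,\max f]}\{p[f]_\alpha-\sigma^i(\alpha-\min f)\}$ [8, 14].

**(F3)** By (F1), $\min f\le\mathcal T^i(p,f)\le(1-\sigma^i)\max f+\sigma^i\min f$. Hence, under a Markov pair, the value and best-response value functions of player $i$ have span at most $L^i$ and satisfy $\min V_h\ge\min V_{h+1}$.

**(F4)** Under a common behavior policy, the KL divergence between the datasets of two kernels $P,P'$ is $K\sum_xd^{\mathsf n}(x)\,\mathrm{KL}(P_x\|P_x')$, with $d^{\mathsf n}$ computed under $P$. Also, $\mathrm{KL}(p\|q)\le\sum_s(p_s-q_s)^2/q_s$.

**Lemma A.1.** Let $\phi$ be uniform on $\{\pm1\}^\ell$, and let the data have law $\mathbb P_\phi$. Suppose that some law $\mathbb P_0$ satisfies $\mathrm{KL}(\mathbb P_\phi\|\mathbb P_0)\le I$ for all $\phi$. Let $\psi\in[-1,1]^\ell$ be a randomized function of the data.

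(a) For $c>0$, $\Pr(\langle\phi,\psi\rangle\ge c\ell)\le2(I+\log2)/(c^2\ell)$.

(b) If $\psi\in\{\pm1\}^\ell$, then $\Pr(\psi=-\phi)\ge2^{-\ell}-\sqrt{I/2}$.

*Proof.* Compare with the experiment in which the data have law $\mathbb P_0$, independently of $\phi$. The two joint laws have divergence at most $I$. In the second experiment, event (a) has probability at most $e^{-c^2\ell/2}$ by Hoeffding's inequality, and event (b) has probability $2^{-\ell}$. If an event has probabilities $q$ and $q_0$ in the two experiments, data processing gives $q\log(1/q_0)\le I+\log2$, and Pinsker's inequality gives $|q-q_0|\le\sqrt{I/2}$. ∎

## B Proof of Theorem 4.2

### Step 1: Controlling one row

For each $x$, draw $K$ independent successors in advance, and let the $n$-th visit use the $n$-th one. The empirical law $\widehat p$ of the first $n$ satisfies $\Pr(\mathrm{KL}(\widehat p\|P_x^0)>\lambda/n)\le(n+1)^Se^{-\lambda}$ [4, Theorem 11.2.1]. Since $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)$, a union bound over $x$ and $n$ puts the true game in $\mathcal M$ with probability at least $1-\delta/2$. By Chernoff's bound, $N_x\ge Kd^{\mathsf n}(x)/2-\iota$ for all $x$ with probability at least $1-\delta/2$.

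Assume both events, and put $\rho_x=\min\{1,\lambda/N_x\}$. Then every model in $\mathcal M$ satisfies
$$\big\|\sqrt{\widetilde P_x}-\sqrt{P_x^0}\big\|_2^2\le4\rho_x,\qquad\text{and}\qquad\rho_x\le\frac{2\lambda}{N_x+\lambda}\le\frac{4\lambda}{Kd^{\mathsf n}(x)}.\tag{2}$$

Fix a player $i$, and let $f$ have span at most $R=L^i\ge1$. Apply the identity $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ to the function $f-qf$. By Cauchy–Schwarz,
$$|(\widetilde P_x-P^0_x)f|\le4\sqrt{\rho_x\operatorname{Var}_{P_x^0}(f)}+4\rho_xR.$$
Replacing $f$ by $[f]_\alpha$ increases neither the variance nor the span. Together with (F2) and $|\widetilde u^i_x-u^i_x|\le\rho_x$, this gives
$$\big|\widetilde u^i_x+\mathcal T^i(\widetilde P_x,f)-u^i_x-\mathcal T^i(P_x^0,f)\big|\le4\sqrt{\rho_x\operatorname{Var}_{P_x^0}(f)}+5\rho_xR.\tag{3}$$

### Step 2: Decomposing the error

Fix $M\in\mathcal M$ and a Markov pair $\pi=\pi_i'\times\pi^\star_{-i}$. Let $f_h$ and $\widetilde f_h$ be its value functions for player $i$ in the true game and in $M$. Let $e_h(s,a,b)$ be the right side of (3) at $\widetilde f_{h+1}$.

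If $Q\in\mathcal U^i$ consists of the worst-case rows for $f$, then
$$\widetilde f_h-f_h\le\mathbb E_{\pi}\big[e_h+Q_h(\widetilde f_{h+1}-f_{h+1})\big].$$
The opposite difference satisfies the same inequality with the worst-case rows of $\mathcal U^i$ for $\widetilde f$. Hence, for some $Q\in\mathcal U^i$,
$$|V_M^i(\pi)-V^i(\pi)|\le\mathcal E:=\sum_h\mathbb E^{\pi,Q}e_h.$$
All expectations below are under $(\pi,Q)$.

*Coverage.* Take $i=+$ and $\pi=\mu\times\nu^\star$; the other case is symmetric. Let $d(s)$ be the law of $s_h$. Apply Definition 4.1 to the policy that follows $\mu$ and plays $a$ at step $h$. This gives $Cd_h^{\mathsf n}(s,a,b)\ge\min\{d(s)\nu_h^\star(b|s),1/(S(A+B))\}$. By (2),
$$\mathbb E\rho_{h,s_h,a_h,b_h}\le\frac{4\lambda C}K\sum_{s,a,b}\mu_h(a|s)\big[1+S(A+B)d(s)\nu_h^\star(b|s)\big]\le\gamma:=\frac{16CS^2(A+B)\iota}K.$$

*Variance.* Let $g_h=\widetilde f_h-\min\widetilde f_h\in[0,R]$ and $m_h(s)=\mathbb E[g_{h+1}(s_{h+1})\mid s_h=s]$. From (3), (F3) and $\mathcal T^i(P_x^0,\cdot)\le Q_x(\cdot)$ we get $g_h-m_h\le1+\mathbb E_\pi e_h$. Jensen's inequality and $g_{H+1}=0$ give
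$$\sum_h\mathbb E\operatorname{Var}_Q(\widetilde f_{h+1})\le\sum_h\mathbb E\big[g_h(s_h)^2-m_h(s_h)^2\big]\le2R(H+\mathcal E).$$
Moreover, $\operatorname{Var}_{P_x^0}(\widetilde f_{h+1})\le\operatorname{Var}_{Q_x}(\widetilde f_{h+1})+\sigma^iR^2$ and $\sigma^iR\le1$. The expected nominal variances therefore sum to at most $3RH+2R\mathcal E$.

### Step 3: Summing up

By the Cauchy–Schwarz and AM–GM inequalities,
$$\mathcal E\le4\sqrt{H\gamma(3RH+2R\mathcal E)}+5RH\gamma\le7H\sqrt{R\gamma}+\mathcal E/2+21RH\gamma.$$
If $L\gamma\le1$, then $\mathcal E\le56H\sqrt{L\gamma}$. This bound applies to $\pi^\star$ and to all its unilateral deviations, so
$$\operatorname{Gap}(\widehat\pi)\le\max_{M\in\mathcal M}\operatorname{Gap}_M(\widehat\pi)\le\max_{M\in\mathcal M}\operatorname{Gap}_M(\pi^\star)\le112H\sqrt{L\gamma}.$$
If $L\gamma>1$, the same bound follows from $\operatorname{Gap}\le H$. ∎

## C Proof of Theorem 4.3

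### Step 1: Encoding a partition problem in an auxiliary game

A *partition problem* has items $j\in[n]$, a threshold $\theta\in[0,1]$ and $m$ constraints. Constraint $k$ has an *owner* $i_k\in\{+,-\}$ and a law $p_k\in\Delta([n])$. A partition $[n]=J^+\sqcup J^-$ violates it by
$$\gamma_k=\max\{0,\theta-p_k(J^{i_k})\}.$$

Given signs $\xi\in\{\pm1\}^m$ and $\Delta\in(0,1/2]$, we define a general-sum game $\Gamma$ with four steps.

1. The *start* moves to the *relay* with probability $6/7$, and to *checkpoint* $k$ with probability $1/(7m)$.

2. The relay moves to *gate* $j$ with probability $\bar p(j)=\frac1m\sum_kp_k(j)$. At checkpoint $k$, the owner picks $a$ and her rival picks $b$. The result is given in the table, with the owner's payoff first. Unlisted actions act as $0$, and $M\in\{\pm2\}$ is random with mean $(-1)^a((-1)^b+\xi_k\Delta)$.

| | $b=0$ | $b\in\{2,3\}$ |
|---|---|---|
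| $a=0$ | $(-\theta,0)$ | $(-\theta,0)$ |
| $a=1$ | move to gate $j\sim p_k$ | $(-\theta,5)$ |
| $a\in\{2,3\}$ | $(-\theta,0)$ | $(-\theta+M,-M)$ |

3. Gate $j$ moves to *duel* $j$ with probability $t_j$. Otherwise the game ends with payoffs $(0,0)$.

4. In a duel, action $1$ *strikes* and every other action yields. A player gets $2$ if her opponent yields, $-1$ if only her opponent strikes, and $-4$ if both strike.

The moves from the start, the relay and the gates require both players to play $0$. A nonzero action there is called *quitting*. It ends the game with $-15$ for each player who quit and $5$ for a player who did not. This rule prevents a correlated policy from detecting deviations at no cost.

The value of player $i$ is $U^i(\pi)=\min_{t\in[0,1]^n}U^i(\pi,t)$, where $U^i(\pi,t)$ is her expected payoff. Define $\operatorname{Gap}_\Gamma$ as in (1).

**Lemma C.1.** Suppose that a partition has $\gamma_k=0$ for all $k$. Let both players always play $0$, except that the opponent of $i$ strikes in the duels $j\in J^i$. This pair is an equilibrium from every state.

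*Proof.* In a duel, the striker gets $2$ with any action, and the other player would fall from $-1$ to $-4$ by striking. Player $i$ therefore values gate $j$ at $-\mathbf 1\{j\in J^i\}$. At checkpoint $k$, action $1$ gives the owner $-p_k(J^{i_k})\le-\theta$, and no other unilateral deviation changes the payoffs. Quitting is never profitable. ∎

### Step 2: Decoding a partition from any joint policy

Given $\pi$, let $\pi^\circ$ be obtained by making every deterministic policy play $0$ at the start, the relay and the gates. Under $\pi^\circ$, exactly one history reaches duel $j$ through the relay. At that history, let $y_j^i$ be the probability that the opponent of $i$ strikes, and $q_j$ the probability that both strike.

Call a partition *compatible* with $\pi$ if $y_j^i\le y_j^{-i}+1/6$ whenever $j\notin J^i$. Putting each $j$ in $J^i$ for the player with the larger $y_j^i$ gives a compatible partition.

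Let $\nu_{k,b}$ be the probability under $\pi^\circ$ that the rival plays $b$ at checkpoint $k$. Set $\widehat\xi_k=1$ if $\nu_{k,3}\ge\nu_{k,2}$, and $\widehat\xi_k=-1$ otherwise.

**Lemma C.2.** For every joint policy and every compatible partition,
$$\operatorname{Gap}_\Gamma(\pi)\ge\frac1{28m}\sum_{k=1}^m\min\{\Delta,\gamma_k\}\,\mathbf 1\{\widehat\xi_k\ne\xi_k\}.$$

*Proof.* We choose one Markov deviation $\pi_i'$ for each player and bound the sum of the two gains. The deviator never quits and never strikes. As the rival at checkpoint $k$, she plays $2$ and $3$ with probabilities $(1-\xi_k\Delta)/2$ and $(1+\xi_k\Delta)/2$. Her action as an owner is chosen below.

*Reduction to $\pi^\circ$.* An opponent who quits gives the deviator the largest possible payoff. Hence $U^i(\pi_i'\times\pi_{-i})\ge U^i(\pi_i'\times\pi^\circ_{-i})$.

Let $\alpha$ be the probability that someone quits under $\pi$, and $\alpha^i$ the probability that $i$ does. Neither depends on $t$. Play under $\pi$ and $\pi^\circ$ agrees until someone quits, and payoffs under $\pi^\circ$ lie in $[-5,5]$. Thus
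$$U^i(\pi)\le U^i(\pi^\circ)+10(\alpha-\alpha^i)-10\alpha^i.$$
Since $\alpha\le\alpha^++\alpha^-$, we get $\sum_iU^i(\pi)\le\sum_iU^i(\pi^\circ)$. It therefore suffices to bound the sum of the gains against $\pi^\circ$.

*The gates.* Gate $j$ is reached through the relay with probability $\omega_j=\frac67\bar p(j)$. On this route, the duel pays player $i$ an expected $u_j^i=2-3y_j^i-3q_j$. Put $G^i=\sum_j\omega_j\min\{0,u_j^i\}$. Taking $t_j=\mathbf 1\{u_j^i<0\}$ gives
$$U^i(\pi^\circ)\le G^i+\frac1{7m}\sum_k\overline u_k^i,\tag{4}$$
where $\overline u_k^i$ is her expected payoff at checkpoint $k$ with the cell $(1,0)$ counted as $2$.

Under her deviation, let $e_j$ be the probability of reaching gate $j$ through a checkpoint. Then $e_j\le\bar p(j)/7=\omega_j/6$. Yielding pays at least $-1$, so the coefficient of $t_j$ in her payoff is at least $\omega_j(2-3y_j^i)-e_j$. We claim that
$$\min\{0,\ \omega_j(2-3y_j^i)-e_j\}\ge\omega_j\min\{0,u_j^i\}-e_j\mathbf 1\{j\in J^i\}.\tag{5}$$
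For $j\in J^i$, this follows from $2-3y_j^i\ge u_j^i$. For $j\notin J^i$, compatibility gives $q_j\ge y_j^i+y_j^{-i}-1\ge2y_j^i-7/6$. Consequently,
$$\min\{0,u_j^i\}\le u_j^i/3\le(2-3y_j^i)-1/6,$$
and (5) follows from $e_j\le\omega_j/6$. Summing (5) over $j$ gives
$$U^i(\pi_i'\times\pi^\circ_{-i})\ge G^i+\frac1{7m}\sum_k\underline u_k^i,\tag{6}$$
where $\underline u_k^i$ is the deviator's expected payoff at checkpoint $k$ with the cell $(1,0)$ counted as $-p_k(J^i)$.

*The checkpoints.* Fix $k$ and put $\bar\nu=\nu_{k,2}+\nu_{k,3}$. Under $\pi^\circ$, let $x$ be the probability of the cell $(1,0)$, and let $R=\mathbb E[M\mathbf 1\{a,b\in\{2,3\}\}]$.

The rival's deviation makes the mean of $M$ zero and earns $5$ whenever $a=1$. For her, $\underline u_k-\overline u_k=3x+R$.

The owner has $\overline u_k\le-\theta+3x+R$. Deviating to $1$ gives her $\underline u_k=-\theta+(1-\bar\nu)(\theta-p_k(J^{i_k}))$. Deviating to $2$ or $3$ gives $\underline u_k=-\theta\pm(\nu_{k,2}-\nu_{k,3}+\xi_k\Delta\bar\nu)$. Let her take the best of these three actions. Then
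$$\sum_i(\underline u_k^i-\overline u_k^i)\ge\max\big\{(1-\bar\nu)\gamma_k,\ |\nu_{k,2}-\nu_{k,3}+\xi_k\Delta\bar\nu|\big\}\ge0.$$
If $\widehat\xi_k\ne\xi_k$, the second term is at least $\Delta\bar\nu$, so the maximum is at least $\frac12\min\{\Delta,\gamma_k\}$. Subtract (4) from (6) and average over the two players. ∎

### Step 3: Realizing $\Gamma$ as an RTZMG

Let $S\ge2(n+m+15)$, $\bar\sigma=\sigma^++\sigma^-$ and $\underline\sigma=\min_i\sigma^i$. Two states $g,z$ are absorbing at steps $1$ to $5$. The only nonzero reward is $1$, at $g$ at step $6$. Up to a constant, player $+$ thus earns the probability that $s_6=g$, and player $-$ earns its complement.

At step 5, three states have rows $\delta_g$, $\delta_z$ and $(\delta_g+\delta_z)/2$. Their robust values for the two players are
$$(1-\sigma^+,0),\qquad(0,1-\sigma^-),\qquad o=(\tfrac12-\sigma^+,\tfrac12-\sigma^-).$$
This triangle contains the square $o+[0,\bar\sigma/4]^2$. Indeed, the angle at $o$ contains the positive quadrant, and the upper corner $v$ of the square satisfies
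$$\frac{v^+}{1-\sigma^+}+\frac{v^-}{1-\sigma^-}=1-\frac{(\sigma^+-\sigma^-)^2}{4(1-\sigma^+)(1-\sigma^-)}\le1.$$
Let $v_0$ be the center of the square. For each $v\in[-15,15]^2$ there is then a law $\Lambda(v)$ on the three states with mean value $v_0+\bar\sigma v/120$.

There are at most twelve payoff vectors with which $\Gamma$ can end before a duel. Give each one a *terminal state*, which moves to itself until step 4. Define
$$\operatorname{pad}(q)=(1-\bar\sigma)q+\sigma^+\delta_g+\sigma^-\delta_z,\qquad\zeta^i=\underline\sigma/(1-\sigma^i)\le1.$$
The remaining nominal rows are as follows.

- At steps 1 and 2, each row $q$ of $\Gamma$ becomes $\operatorname{pad}(q)$.
- At step 3, under actions $(0,0)$, gate $j$ moves to duel $j$ with probability $\underline\sigma$, and otherwise to the terminal state with payoff $(0,0)$. The other rows of $\Gamma$ at this step are deterministic and are kept.
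- At step 4, a duel outcome with payoff $v$ has row $\operatorname{pad}(\Lambda(v))$. A terminal state with payoff $v$ has row $\operatorname{pad}(\Lambda(\zeta^+v^+,\zeta^-v^-))$.
- Every other row is uniform on $\mathcal S$. At each step, this applies to at least half of the states.

**Lemma C.3.** For every joint policy, $V^i(\pi)=\mathrm{const}_i+\varkappa\,U^i(\pi)$, where $\varkappa=(1-\bar\sigma)^3\underline\sigma\bar\sigma/120\ge\sigma^+\sigma^-/300$.

*Proof.* We treat $i=+$; for $i=-$, exchange $g$ and $z$. Start from any kernel in $\mathcal U^+$. Going backward in time, we replace each row whose nominal row is not uniform, without increasing the return.

With all other rows fixed, the return depends on a row $q$ as $\mathrm{const}+qf$. Here $f(s')$ is the probability of using the row times the conditional return if its successor is $s'$. This holds for every joint policy.

Suppose the later rows have been replaced so that $z$ is absorbing, each replaced row sends mass at least $\sigma^+$ to $z$, and $g$ sends exactly $\sigma^+$. Then $f\ge0=f(z)$, and $f\le f(g)$ on the support of the nominal row. By (F1), a minimizing row moves mass $\sigma^+$ to $z$, and takes it from $g$ when $g$ is in the support. This preserves the induction hypothesis.

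The replacement is now determined at every row except the gate rows for $(0,0)$. At gate $j$, the mass left on the duel can be any $\underline\sigma t_j$ with $t_j\in[0,1]$. So it suffices to minimize over $t$.

Under the kernel indexed by $t$, play avoids $z$ up to step 5 with probability $(1-\bar\sigma)^3(1-\sigma^+)$, whatever the actions. Conditionally on this event it follows $\Gamma$, with duel $j$ following gate $j$ with probability $\zeta^+t_j$. Terminal payoffs are also scaled by $\zeta^+$. The conditional return is therefore $v_0^++\bar\sigma\zeta^+U^+(\pi,t)/120$. ∎

Thus $\operatorname{Gap}=\varkappa\operatorname{Gap}_\Gamma$. Started from any other state of $\Gamma$, the same argument shows that values are increasing affine functions of those in $\Gamma$. Actions have no effect at the remaining states. The pair of Lemma C.1 is therefore an equilibrium of the RTZMG from every step and state.

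### Step 4: Putting all together

**Instances.** Let $\ell=\lfloor(S-34)/4\rfloor$ and $\Delta=225\varepsilon/\varkappa$, which is at most $1/2$ for small $c_1$. The items are the pairs $(j,\varsigma)\in[\ell]\times\{\pm1\}$. For $\phi\in\{\pm1\}^\ell$, take two constraints, one owned by each player:
$$p_\pm(j,\varsigma)=\frac{1\pm\Delta\varsigma\phi_j}{2\ell},\qquad\theta=\frac{1+\Delta}2.$$
The partition $J^\pm=\{(j,\pm\phi_j):j\le\ell\}$ satisfies both. The law $\bar p$ is uniform, so $\phi$ affects only the checkpoint rows in which the owner plays $1$.

**Dataset.** The behavior policy begins at the start with probability $1/2$, and otherwise at a uniform state. At a checkpoint, each player plays every nonzero action with probability $\upsilon=c_2/(CS(A+B))$, where $c_2$ is a large absolute constant. Action $0$ keeps probability at least $1/2$ when $c_0$ is large. Elsewhere, she plays $0$ and $1$ with probability $1/4$ each, and a uniform action otherwise.

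Because of the uniform rows, every state has probability at least $2^{-6}/S$ at every step. Each checkpoint has probability $\gtrsim1$ at step 2. All equilibrium actions lie in $\{0,1\}$, and they are $0$ at checkpoints. Hence every instance is strongly $C$-covered.

**Information.** Draw $\phi$ and $\xi$ uniformly. By (F4) and the bound on $K$, the divergence from the dataset with $\phi$ replaced by $0$ is at most $K\upsilon\Delta^2=O(c_1S)$. With $\xi$ replaced by $0$, it is at most $2K\upsilon^2\Delta^2=O(c_1)$.

From the learner's output, form $\widehat\xi$ and a compatible partition. Let $\psi_j=\mathbf 1\{(j,1)\in J^+\}-\mathbf 1\{(j,-1)\in J^+\}$. Then
$$\gamma_++\gamma_-\ge2\theta-p_+(J^+)-p_-(J^-)=\Delta\big(1-\langle\phi,\psi\rangle/\ell\big).$$
Take $c_1$ small and $c_0$ large. Conditionally on $\xi$, Lemma A.1(a) gives $\Pr(\langle\phi,\psi\rangle\ge\ell/2)\le1/16$. Conditionally on $\phi$, Lemma A.1(b) gives $\Pr(\widehat\xi=-\xi)\ge3/16$.

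With probability at least $1/8$, both signs are therefore wrong and one violation is at least $\Delta/4$. Lemmas C.2 and C.3 then give $\operatorname{Gap}(\widehat\pi)\ge\varkappa\Delta/224>\varepsilon$. Some fixed $(\phi,\xi)$ has at least this failure probability. ∎

## D Proof of Theorem 4.4

By symmetry, assume $\sigma^+\le\sigma^-$, so that $L=L^+\ge L^-\ge8$. For a large absolute constant $c_3$, put
$$p=\frac1{8L},\qquad\eta=\frac1{4L^-},\qquad\Delta=\frac{c_3\varepsilon}{\kappa H},\qquad\Delta'=\kappa\chi\Delta.$$
Both $\Delta$ and $\Delta'$ are at most $1/4$ when $c_1$ is small.

### Step 1: Constructing the hard instances

There are two states $z,\top$ and $S-2$ *middle* states. The middle states include $g$, $w$ and $x_{j,\pm1}$ for $j\le\ell=\lfloor(S-4)/2\rfloor$. Let $U$ be uniform on the states $x_{j,\pm1}$, and let $\varrho$ be uniform on $\{z,\top\}$. The unknown parameters are $\phi_h\in\{\pm1\}^\ell$ and $\xi_h\in\{\pm1\}$ for $h\le H$.

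- At $\top$, the reward is $1$. The game moves to $z$ with probability $\sigma^-+\eta$ and otherwise stays.
- At a middle state, the reward is $1/2$. The row is $(1-\sigma^-)\delta_w+\sigma^-\delta_z$ if $b=1$, it is $(1-\sigma^-)\mathrm{Unif}(\text{middle})+\sigma^-\delta_\top$ if $b=2$, and it is $\delta_g$ otherwise.
- At $z$, the reward is $\beta_h\mathbf 1\{a=1\}$. The row is
$$\bar P+\mathbf 1\{a=1\}E_h+\mathbf 1\{a=b=1\}\,\xi_hp\Delta'(U-\delta_z),$$
where
$$\bar P=\sigma^+\delta_g+pU+(1-\sigma^+-p)\delta_z,\qquad E_h=\frac{p\Delta}{2\ell}\sum_j\phi_{h,j}(\delta_{x_{j,1}}-\delta_{x_{j,-1}}).$$

Set $\beta_h=p\Delta D_{h+1}/2$, where $F_{H+1}=D_{H+1}=0$ and
$$F_h=\tfrac12+(1-\sigma^+-p)F_{h+1}+\tfrac p2D_{h+1},\qquad D_h=(1-\sigma^+-\sigma^-)D_{h+1}+\sigma^-F_{h+1}.$$
Induction gives $0\le D_h\le F_h\le L$, so $0\le\beta_h\le1/4$. The first recursion gives $F_h\gtrsim L$ for $h\le7H/8$. For $h\le H/2$, the second then gives $D_{h+1}\gtrsim L(1-e^{-\sigma^-H/2})\gtrsim\kappa L$. Hence
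$$\beta_h\gtrsim\kappa\Delta\qquad(h\le H/2).\tag{7}$$

### Step 2: Best responses and the covered equilibrium

**Player $-$.** Fix any Markov $\mu$, and measure her best-response value as a worst-case sum of $r$, which she minimizes. We claim that this cost takes a common value $G_h$ on the middle states, and that its values $Z_h,T_h$ at $z,\top$ satisfy $Z_h\le G_h\le T_h$.

Assume this at step $h+1$. Nature then moves the cheapest mass $\sigma^-$ to $\top$. At a middle state, every $b\ne2$ costs
$$G_h=\tfrac12+(1-\sigma^-)G_{h+1}+\sigma^-T_{h+1},$$
and $b=2$ costs at least as much. Also $T_h=1+(1-\eta)T_{h+1}+\eta Z_{h+1}$. Using (F3) and $\sigma^++\sigma^-+2p\le3/L^-$, we obtain
$$T_h-G_h\ge\tfrac12-\eta L^->0,\qquad G_h-Z_h\ge\tfrac14+(1-3/L^-)(G_{h+1}-Z_{h+1}).$$
This proves the claim. It also gives $G_{h+1}-Z_{h+1}\gtrsim L^-$ for $h\le H/2$, so
$$\vartheta_h:=p\Delta'(G_{h+1}-Z_{h+1})\gtrsim\kappa\Delta\qquad(h\le H/2).\tag{8}$$

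**Player $+$.** Fix any Markov $\nu$, and let $W_h$ be her best-response value. Then $z$ minimizes $W_h$. Indeed, if this holds at step $h+1$, moving the mass on $g$ to $z$ gives $W_h(z)\le\beta_h+2pL+\min W_{h+1}\le\frac12+\min W_{h+1}$. Every other state has reward at least $1/2$.

The span of $W_h$ on the middle states is at most $2\kappa L$. For $\kappa=1$ this is (F3). For $\kappa<1$, we have $L=H$, and every perturbed row of a middle state keeps mass at least $1-2\sigma^-$ on the middle states. The span there grows by at most $2\sigma^-H$ per step, so it is at most $2\sigma^-H^2=2\kappa L$.

**Equilibrium.** Let $\mu^\star$ always play $0$. Let $\nu^\star$ play $1$ at $w$ and, at step $h+1$, at the states $x_{j,\phi_{h,j}}$. It plays $0$ elsewhere. By the computation for player $-$, it is a best response from every state.

Against $\nu^\star$, backward induction gives $W_h(g)-W_h(z)=F_h$ and $W_h(g)-W_h(w)=D_h$. In the inductive step, each $x_{j,\pm1}$ has the value of $g$ or of $w$, so nature takes its mass from $g$ in the rows of $z$. Action $1$ then changes the value at $z$ by $\beta_h+E_hW_{h+1}=0$. Thus $\mu^\star$ is also a best response from every state.

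### Step 3: Constructing the dataset

The behavior policy begins at $z$, at $\top$ or at a uniform middle state, with probability $1/3$ each. At $z$, each player plays every nonzero action with probability $\upsilon=c_2/(CS(A+B))$. Elsewhere, she plays $0$, $1$, $2$ or a uniform action, with probability $1/4$ each.

Let $d_h(z)$, $d_h(\top)$ and $m_h$ be the probabilities of $z$, $\top$ and the middle. If $L^-=H$, each loses at most a fraction $2/H$ per step, so all three are $\gtrsim1$. Otherwise $\sigma^-=1/L^-$, and
$$\begin{aligned}d_{h+1}(z)&\ge(1-2\sigma^-)d_h(z)+\sigma^-(1-d_h(z))/4,\\ m_{h+1}&\ge(1-\sigma^-)m_h+d_h(z)/(16L),\\ d_{h+1}(\top)&\ge(1-2\sigma^-)d_h(\top)+\sigma^-m_h/4.\end{aligned}$$
Induction gives $d_h(z)\ge1/9$, $m_h\ge1/(144\chi)$ and $d_h(\top)\ge1/(1152\chi)$. Through action $b=2$, each middle state has probability $\gtrsim1/(\chi S)$. For large $c_2$ and $c_0$, every instance is therefore strongly $C$-covered.

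### Step 4: Converting the gap to local regrets

Fix a Markov pair $\pi$ and a player $i$. Let $W$ be her best-response value, $V$ her value, and $Q$ the worst-case rows for $W$. Let $\operatorname{reg}^i_h(s)\ge0$ be her regret in the stage game with continuation value $W_{h+1}$. Since $\mathcal T^i(P^0_x,V_{h+1})\le Q_xV_{h+1}$,
$$W_h-V_h\ge\operatorname{reg}_h^i+\mathbb E_\pi Q_h(W_{h+1}-V_{h+1}).$$
Hence $\operatorname{Gap}(\pi)\ge\sum_hd_h^{\pi,Q}(z)\operatorname{reg}_h^i(z)$.

Consider the state $z$ if $i=+$, and the state $\top$ if $i=-$. By Step 2, we may choose $Q$ so that this state is left with probability at most $1/(4L^i)$ and entered from every other state with probability at least $\sigma^i$. Its occupancy starts at $1/2$. It stays at least $1/2$ if $L^i=1/\sigma^i$, and at least $3/8$ if $L^i=H$.

For $i=-$, this gives $d_{h+1}^{\pi,Q}(z)\ge(1-3/L^-)d_h^{\pi,Q}(z)+3\eta/8$, so $d_h^{\pi,Q}(z)\ge1/32$. Averaging over the players,
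$$\operatorname{Gap}(\pi)\ge\frac1{64}\sum_h\big(\operatorname{reg}_h^+(z)+\operatorname{reg}_h^-(z)\big).\tag{9}$$

### Step 5: Putting all together

Draw all parameters uniformly, and let $\mu\times\nu$ be the learner's output. Fix $h\le H/2$, and write $\bar\mu=\mu_h(1|z)$ and $\bar\nu=\nu_h(1|z)$.

For player $-$, action $1$ at $z$ costs $\xi_h\bar\mu\vartheta_h$ more than every other action. Her regret is $\bar\mu\bar\nu\vartheta_h$ if $\xi_h=1$, and $\bar\mu(1-\bar\nu)\vartheta_h$ if $\xi_h=-1$.

For player $+$, let $\alpha$ attain (F2) for $\bar P$ and her best-response value $W_{h+1}$. Put
$$\psi_j=\frac{[W_{h+1}]_\alpha(x_{j,-1})-[W_{h+1}]_\alpha(x_{j,1})}{2\kappa L}\in[-1,1].$$
The vector $\psi$ depends only on the output and on the parameters of later steps. Since $z$ minimizes $W_{h+1}$, we have $(U-\delta_z)[W_{h+1}]_\alpha\ge0$. If $\xi_h=1$, (F2) thus shows that action $1$ beats every other action by at least
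$$\beta_h+E_h[W_{h+1}]_\alpha=\beta_h-\frac{\kappa\Delta}8\cdot\frac{\langle\phi_h,\psi\rangle}\ell.$$
By (7), there is an absolute $c_4>0$ such that this is at least $\beta_h/2$ whenever $\langle\phi_h,\psi\rangle<c_4\ell$.

Set $\widehat\xi_h=1$ if $\bar\mu>1/2>\bar\nu$, and $\widehat\xi_h=-1$ otherwise. Call step $h$ *bad* if $\widehat\xi_h\ne\xi_h$ and $\langle\phi_h,\psi\rangle<c_4\ell$. At a bad step with $\bar\mu\le1/2$, we have $\xi_h=1$, so $\operatorname{reg}_h^+(z)\ge\beta_h/4$. At a bad step with $\bar\mu>1/2$, we have $\operatorname{reg}_h^-(z)\ge\vartheta_h/4$.

By (F4), replacing $\phi_h$ by $0$ costs divergence at most $2K\upsilon p\Delta^2=O(c_1S)$. Replacing $\xi_h$ by $0$ costs at most $2K\upsilon^2p\Delta'^2=O(c_1\chi^2/C)$. Apply Lemma A.1 conditionally on the other parameters. For small $c_1$ and large $c_0$, step $h$ is bad with probability at least $3/8-1/8=1/4$.

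The fraction of bad steps among $h\le H/2$ thus has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. On that event, (7), (8) and (9) give $\operatorname{Gap}\gtrsim H\kappa\Delta=c_3\varepsilon$, with a hidden constant independent of $c_3$. Choose $c_3$ large, and then choose $c_1$ and $c_0$. ∎

## E Proof of Theorem 4.5

A partition *splits* a set if the set meets both parts. Håstad [7] proved that, for every constant $c>7/8$, it is NP-hard to distinguish families of 4-element sets that can all be split from families in which no partition splits more than a fraction $c$. We use $c=9/10$.

Given such a family on $[n]$, create two constraints for each set, one for each owner, with $p_k$ uniform on the set. Put $\theta=1/4$, $\Delta=1/2$ and $S=2(n+m+15)$, and build the RTZMG of Appendix C. A split set has both violations equal to $0$. An unsplit set has one violation equal to $1/4$.

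The behavior policy begins at a uniform state. At checkpoints it is uniform on the action pairs outside $\{2,3\}^2$, and elsewhere it is uniform on all pairs. Every state has probability at least $2^{-5}/S$ at every step. If all sets can be split, Lemma C.1 shows that the instance is strongly $64$-covered for every $\xi$. The data do not depend on $\xi$. They can be simulated in polynomial time, up to negligible error, without knowing a splitting partition.

Run the learner on simulated data. By sampling seeds of its output circuit, estimate every $y_j^i$ within $1/12$, with overall probability at least $0.99$. Put each $j$ in $J^i$ for the player with the larger estimate. When the estimates are accurate, this partition is compatible. Accept if it splits more than $9/10$ of the sets. The procedure never accepts a negative instance.

Now suppose all sets can be split, and take $\xi$ uniform, so that it is independent of the whole procedure. Consider the event that the partition is compatible and the procedure rejects. On this event, at least $m/20$ constraints have $\gamma_k=1/4$. With conditional probability at least $1/2$, at least half of them have $\widehat\xi_k\ne\xi_k$. Lemmas C.2 and C.3 then give $\operatorname{Gap}(\widehat\pi)\ge\varkappa/4480>\varepsilon$ for small $c_1$.

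The learner fails with probability at most $1/8$, so the event has probability at most $1/4$. The procedure therefore accepts with probability greater than $2/3$, which gives $\mathsf{NP}=\mathsf{RP}$. ∎
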